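# How Much Must an Outgroup Disturb the Ingroup?

Claude

*Autonomous unpublished manuscript*

## Abstract

Phylogenies are rooted by adding an outgroup, and the outgroup may rearrange the tree that it was meant to root. Ackerman, Brown and Loker showed that sufficiently distant outgroups are harmless to UPGMA but not to neighbour joining. UPGMA, however, can be wrong even on exact tree distances. We ask how much disruption an accurate algorithm has to accept.

We give a randomized algorithm that always recovers every edge longer than twice the largest distance error, which is optimal. On every data set, adding any $k$ taxa at any distances moves only $O(k\log^7 n)$ of the original taxa in expectation, where $n$ is the total number of taxa. For a weaker accuracy requirement, which still implies the optimal safety radius, the best possible bound for one added taxon is $\Theta(\log n)$.

Randomization is necessary. For every deterministic algorithm with positive edge radius, there is a data set on which one added taxon moves $\Omega(n)$ others. The same holds for every outgroup-independent algorithm with positive edge radius, even a randomized one.

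## 1 Introduction

We study how far the tree of an ingroup must change when other taxa are included in the analysis. Suppose that a tree of a thousand bees is rooted with a wasp. If the wasp displaces three bees, nearly every conclusion drawn from the tree survives. If it exchanges two large families, the root has been placed on a different history. Changes caused by added taxa are observed in simulations and in real data [14, 17].

Ackerman, Brown and Loker [2] call an algorithm *outgroup independent* if sufficiently distant outgroups leave the ingroup topology intact. They prove that linkage-based algorithms, such as UPGMA, have this property, and that neighbour joining (NJ) does not. This leaves the user with a poor choice. The algorithms known to be safe can fail without a molecular clock, and their safety is guaranteed only for very distant outgroups.

We measure disruption by the number of ingroup taxa that must be deleted before the old and new trees agree. The *volatility* of an algorithm is the worst expected disruption caused by one added taxon. The ingroup need not be close to a tree, and the added taxon need not be distant.

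Our main result (Theorem 2) is an algorithm with volatility $O(\log^7 n)$ whose output always contains every split on which the quartets are unanimous. It therefore has the optimal edge radius $1/2$, compared with $1/4$ for NJ. We also show that a simple insertion algorithm has volatility at most $3.5\ln n+10$ and the optimal safety radius (Theorem 1). We know of no earlier sublinear bound for an algorithm that is correct on tree distances.

Three lower bounds complement these results. Among algorithms with positive edge radius, all deterministic ones have linear volatility, and so do all outgroup-independent ones (Theorem 3). Thus an accurate algorithm that ignores distant outgroups completely must be highly sensitive to some other taxon. Finally, the accuracy guarantee of either of our algorithms forces volatility $\Omega(\log n)$ (Theorem 4).

## 2 Previous work

The closest work is [2], together with that of Cueto and Matsen [15], who show that one taxon can destroy every nontrivial split of a balanced minimum evolution tree. Steel and Velasco [20] and Bryant, Francis and Steel [11] prove that exact stability under taxon addition is incompatible with natural axioms for combining trees. These results do not say how small the disruption can be made.

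Our accuracy criteria come from Buneman [12] and Atteson [3]. Atteson showed that no algorithm has safety radius or edge radius above $1/2$. NJ has safety radius $1/2$ and edge radius $1/4$ [3, 19], while GreedyBME and FastME have edge radius $1/3$ [7].

In clustering, the effect of a few added points is studied in [1]. Balcan, Blum and Vempala [5] and Balcan, Liang and Gupta [6] recover a well-separated clustering in the presence of bad points, provided that every target cluster is several times larger than the set of bad points. Our guarantees cover clusters of all sizes and inputs with no such structure. Volatility is a worst-case relative of the average sensitivity of Varma and Yoshida [21], which has been studied for hierarchical $k$-median clustering [18].

We use several known ideas. The passage from splits to clusters is the Farris transform [10, 16]. The insertion algorithm is an anchored variant of the error-free algorithm of Brown and Truszkowski [9], and our contribution there is the analysis of its stability. Exponential load penalties are standard in online routing [4], and choosing the first element in a shared random order is min-wise hashing [8]. Lemma 5 bounds the total movement in an averaging process, a type of quantity studied by Chazelle [13].

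## 3 Preliminaries

A *data set* $(X,d)$ consists of a finite set of taxa and a symmetric non-negative function $d$ with $d(x,x)=0$. We omit $d$ when it is clear. Our upper bounds do not need the triangle inequality, and our lower bounds use only metrics.

Trees are binary, have leaves labelled by taxa, and are unrooted unless stated otherwise. We write $T|Y$ for the restriction of $T$ to $Y$. A tree *displays* a split $A|B$ if one of its edges separates $A$ from $B$. A *cluster* of a rooted tree is the set of leaves below a node. A tree $T$ with non-negative edge lengths defines the path-length distance $d_T$.

An *algorithm* $\mathcal A$ maps each data set to a possibly random tree $\mathcal A(X)$.

**Definition 1** (Agreement distance). *For trees $T,T'$ on $X$, $\operatorname{dist}(T,T')$ is the least size of a set $Z$ with $T|(X\setminus Z)=T'|(X\setminus Z)$.*

This is a metric, and it does not increase under restriction. Trees at distance $z$ differ on at most a fraction $4z/|X|$ of their quartets.

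We use the following Chernoff bounds for a sum $S$ of independent indicators. If $\mathbb ES\ge\mu$ then $\Pr[S\le\mu/2]\le e^{-\mu/8}$. If $\mathbb ES\le\mu$ then $\Pr[S\ge2\mu]\le e^{-\mu/3}$.

## 4 Volatility and accuracy

### 4.1 Volatility

**Definition 2** (Volatility). *The volatility $v_{\mathcal A}(n)$ is the supremum, over data sets $X\cup\{o\}$ with at most $n$ taxa, of*

$$\min\ \mathbb E\operatorname{dist}\big(\mathcal A(X),\ \mathcal A(X\cup\{o\})|X\big),$$

*where the minimum is over all couplings of the two random trees.*

Our lower bounds hold for every coupling. Our upper bounds use an explicit one: random numbers are attached to taxa and to pairs of taxa, and both runs use the same numbers. The data must be chosen independently of these numbers.

**Lemma 1.** *If $|X\cup O|\le n$, there is a coupling with $\mathbb E\operatorname{dist}(\mathcal A(X),\mathcal A(X\cup O)|X)\le |O|\,v_{\mathcal A}(n)$.*

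*Proof.* Add the taxa of $O$ one at a time, and chain the optimal couplings of consecutive trees. Restrict all the trees to $X$ and apply the triangle inequality. □

### 4.2 Accuracy

An algorithm that ignores the distances can have volatility zero, so we must also ask for accuracy. All the requirements below must hold with probability one.

**Definition 3** (Edge radius and safety radius). *An algorithm has edge radius $\rho$ if, for every tree $T$ and every edge $e$ of $T$, its output displays the split of $e$ whenever $\|d-d_T\|_\infty<\rho\cdot\operatorname{length}(e)$. It has safety radius $\rho$ if it returns $T$ whenever this inequality holds for all edges of $T$.*

The data *resolves* a quartet as $aa'|bb'$ if $d(a,a')+d(b,b')$ is strictly smaller than both $d(a,b)+d(a',b')$ and $d(a,b')+d(a',b)$.

**Definition 4** (Supported and uniform splits). *A split $A|B$ is supported if the data resolves $aa'|bb'$ for all distinct $a,a'\in A$ and distinct $b,b'\in B$. A supported split is uniform if, for any three taxa on one side, the data resolves the quartet that they form with a taxon on the other side, and in the same way for every choice of that taxon.*

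The supported splits are those of the Buneman tree [12]. If an edge $e$ of $T$ separates $a,a'$ from $b,b'$, then under $d_T$ the first of the three sums is smaller than the others by at least $2\operatorname{length}(e)$. Errors below $\operatorname{length}(e)/2$ cannot close this gap. This has two consequences.

- An algorithm that displays all supported splits has edge radius $1/2$.
- An algorithm that displays all uniform splits has safety radius $1/2$. Indeed, when every quartet is resolved as in $T$, every split of $T$ is uniform.

## 5 Random insertion has logarithmic volatility

### 5.1 Anchoring

Both of our algorithms begin by putting the taxa in a uniformly random *base order*. The first taxon $r$ is the *anchor*. Let $V=X\setminus\{r\}$, and for distinct $x,y\in V$ let

$$\delta(x,y)=d(x,y)-d(x,r)-d(y,r),\qquad \delta(x,x)=-\infty .$$

Sort the unordered pairs by increasing $\delta$, breaking ties with independent random numbers, and call the resulting order $\prec$. For distinct $x,y,z$, write $xy|z$ if $xy$ precedes both $xz$ and $yz$. Each algorithm builds a rooted tree on $V$ and then attaches $r$ to its root.

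**Definition 5** (Nice cluster). *A non-empty set $D\subseteq V$ is nice if $xy\prec xz$ for all $x,y\in D$ and $z\in V\setminus D$.*

Two nice clusters containing $x$ are both initial segments of the ranking of $V$ by closeness to $x$. So nice clusters are nested or disjoint, and there are fewer than $2|V|$ of them.

**Lemma 2.** *If the data resolves $xy|zr$, then $xy|z$. The side of a supported split that avoids $r$ is nice.*

*Proof.* We have $\delta(x,y)-\delta(x,z)=[d(x,y)+d(z,r)]-[d(x,z)+d(y,r)]$, and likewise with $x$ and $y$ exchanged. Both claims follow. □

### 5.2 The insertion algorithm

For a taxon $a$ and a set $S$ not containing it, $\mathrm{Build}(a,S)$ returns a rooted tree on $S\cup\{a\}$.

1. If $S$ is empty, return the leaf $a$. Otherwise let the *pivot* $p$ be the first member of $S$ in the base order.
2. Divide $S\setminus\{p\}$ into $S_1=\{x:px|a\}$, $S_2=\{x:ax|p\}$ and $S_3=\{x:ap|x\}$.
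3. Join $\mathrm{Build}(p,S_1)$ and $\mathrm{Build}(a,S_2)$ under a new node. Substitute this tree for the leaf $a$ in $\mathrm{Build}(a,S_3)$.

*Random insertion* calls $\mathrm{Build}(a,V\setminus\{a\})$, where $a$ is the first member of $V$.

**Theorem 1.** *Random insertion displays every uniform split and has volatility at most $3.5\ln n+10$.*

*Proof.* Let $B$ be the side of a uniform split that avoids $r$. We show by induction on $|S|$ that $B\cap(S\cup\{a\})$, when non-empty, is a cluster of $\mathrm{Build}(a,S)$.

- If $a,p\notin B$, uniformity and Lemma 2 send all of $B\cap S$ to the same recursive call. The resulting cluster avoids $a$, so it survives step 3.
- If exactly one of $a,p$ is in $B$, all other members of $B\cap S$ go with that taxon into $S_2$ or $S_1$, respectively.
- If $a,p\in B$, then $S_1,S_2\subseteq B$. Step 3 expands the cluster $B\cap(S_3\cup\{a\})$ to the required one.

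Now add a taxon $o$. The event that $o$ is one of the first two taxa contributes at most $2$ to the expected distance, so assume that it is not. The two runs make the same calls, apart from the presence of $o$, until $o$ becomes the pivot of some call $(a,S)$. Their outputs then agree outside $S$.

Consider a call with $o\in S$, and let $s=|S|-1$. Given the calls that lead to it, its pivot is uniform in $S$. It therefore contributes at most $s/(s+1)$ to the expected distance. It remains to count the calls with $o\in S$ and $s\ge1$.

Say that $x\in S\setminus\{o\}$ has *type* $i$ if choosing $x$ as pivot would put $o$ in $S_i$. Type 1 means $ox|a$. Let $n_i$ be the number of taxa of type $i$, and give the call the weight $\omega=s+n_1$. Let $\omega'$ be the weight of the next call containing $o$, with $\omega'=0$ if $o$ is the pivot.

We sum $\omega'$ over all pivots. An unordered pair $\{p,x\}\subseteq S\setminus\{o\}$ contributes when one of its members is the pivot and the other is sent along with $o$.

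- If both have type 1, the contribution is at most $3$, because $ox|p$ and $op|x$ cannot both hold.
- If only $p$ has type 1, then $x$ follows $o$ under pivot $p$ only if $px|a$, and $p$ follows $o$ under pivot $x$ only if this fails. The contribution is at most $2$.
- If both have type 2, or both have type 3, at most one follows $o$ when the other is the pivot, and it keeps its type. The contribution is at most $1$.
- If the types are 2 and 3, each keeps its type, and the contribution is at most $2$.

With $t=n_2+n_3$, the sum is at most

$$\tfrac32n_1^2+2n_1t+\tfrac34t^2\le\tfrac34(n_1+t)(2n_1+t)=\tfrac34s\,\omega .$$

Hence $\mathbb E\omega'\le\frac34\omega$. The initial weight is at most $2n$, so the expected number of calls of positive weight is at most

$$\sum_{i\ge0}\min\{1,\,2n(3/4)^i\}\le\log_{4/3}(2n)+5\le3.5\ln n+8. \qquad □$$

## 6 Nearest neighbours can be chosen stably

Random insertion can cut a supported split that is not uniform, because its members may respond differently to an outside pivot. To keep them together, we use the fact that the members of a nice cluster are each other's nearest neighbours.

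There are two obstacles. One new taxon can become the nearest neighbour of everything. If we prevent this by limiting how often a taxon may be chosen, one displaced choice can set off a long chain of others. We overcome both with a soft limit.

Fix $N\ge\max\{4,|V|\}$ and $\alpha\ge4$, and let $L=1+\ln N$. Each $x\in V$ has two *nodes*: a sender $x^+$ of capacity $\alpha$ and a receiver $x^-$ of capacity $2\alpha$. We write $c_u$ for the capacity of node $u$.

**Definition 6** (Neighbour flow). *Give each node $u$ the load $\ell_u=0$. Process the ordered pairs $(x,y)\in V\times V$ in the order $\prec$. At the step for $(x,y)$, set*

$$f(x,y)=\exp(-\ell_{x^+}-\ell_{y^-}),$$

*and add $f(x,y)/c_u$ to $\ell_u$ for each of $u=x^+$ and $u=y^-$.*

For $x\ne y$, the steps $(x,y)$ and $(y,x)$ use different nodes, so their relative order is irrelevant. Note that $f\le1$ and $f(x,x)=1$.

**Lemma 3.** *After $t$ steps involving $u$, we have $\ell_u\le\ln(1+2t/c_u)\le\ln N$.*

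*Proof.* A step with flow $f\le e^{-\ell_u}$ raises $e^{\ell_u}$ by $e^{\ell_u}(e^{f/c_u}-1)\le2e^{\ell_u}f/c_u\le2/c_u$. □

The next lemma shows that the soft limit leaves enough flow inside every nice cluster.

**Lemma 4.** *Let $D$ be nice and $x\in D$.*

1. *If $|D|\le\alpha$, then $f(x,y)\ge1/5$ for all $y\in D$.*
2. *If $|D|\ge\alpha$, then $\sum_{y\in D}f(x,y)\ge\alpha/3$.*

*Proof.* At each node of $D$, the steps within $D\times D$ come before all others. Let $a_x$ and $b_y$ be the loads of $x^+$ and $y^-$ after these steps. Then $f(x,y)\ge e^{-a_x-b_y}$ for $x,y\in D$.

If $|D|\le\alpha$, then $a_x\le1$ and $b_y\le1/2$, and $e^{-3/2}>1/5$.

Now let $t=|D|/\alpha\ge1$. Every sender load $a_x$ is at most $\ln(1+2t)$ by Lemma 3. The senders and receivers of $D$ carry the same total flow in these steps, so the average of the $b_y$ is at most $\frac12\ln(1+2t)$. By convexity,

$$\alpha a_x=\sum_{y\in D}f(x,y)\ge e^{-a_x}|D|(1+2t)^{-1/2}.$$

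So $a_xe^{a_x}\ge t/\sqrt{1+2t}\ge1/\sqrt3$, which implies $a_x\ge1/3$. □

The key estimate is that chains of displaced choices die out, whatever the order of the pairs.

**Lemma 5.** *Let $f$ and $f'$ be the neighbour flows on $V$ and on $V\cup\{o\}$, where $|V|+1\le N$ and the two orders agree on $V$. Set $f=0$ on pairs involving $o$. Then*

$$\Delta:=\sum_{x,y}|f(x,y)-f'(x,y)|\le6\alpha L\big(1+L\ln(3\alpha N)\big).$$

*Proof.* Each node $w$ of $V$ takes part in exactly one step with a node of $o$. Replace that step by an *injection*, which adds $\eta_w/c_w$ to $\ell_w$, where $\eta_w\in[0,1]$ is a parameter. This defines flows $f^\eta$ on $V\times V$ that are smooth in $\eta$. The choice $\eta=0$ gives $f$. Taking each $\eta_w$ to be the flow of the replaced step gives $f'$ on $V\times V$.

By Lemma 3, the total flow through the nodes of $o$ is at most $3\alpha L$. The proof of that lemma also shows that all loads are at most $L$ for every $\eta$, since an injection multiplies $e^{\ell_w}$ by at most $e^{1/4}$. We will prove, for every $\eta$ and $w$, that

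$$K:=\sum_{x,y\in V}\left|\frac{\partial f^\eta(x,y)}{\partial\eta_w}\right|\le1+2L\ln(3\alpha N).\tag{1}$$

Integrating along the segment between the two choices of $\eta$, and adding the flow through $o$, then gives the lemma.

*An averaging process.* Let $h_u=\partial\ell_u/\partial\eta_w$ if $u$ and $w$ are both senders or both receivers, and let $h_u=-\partial\ell_u/\partial\eta_w$ otherwise. Call $c_uh_u$ the *mass* at $u$. All masses are zero until the injection at $w$, which puts mass $1$ there. Other injections do not change the masses.

Consider a later step with nodes $u,v$ and flow $\phi$. Differentiating Definition 6 gives $|\partial\phi/\partial\eta_w|=\phi|h_u-h_v|$ and the updates

$$h_u\leftarrow h_u-\frac{\phi}{c_u}(h_u-h_v),\qquad h_v\leftarrow h_v+\frac{\phi}{c_v}(h_u-h_v).$$

Let $g=|h_u-h_v|$ and $H=\max\{h_u,h_v\}$, both taken before the step. The step moves mass $\phi g$ from the node with the larger value of $h$ to the other. Since $\phi(1/c_u+1/c_v)\le1/2$, the two values keep their order and their gap stays at least $g/2$. So the masses remain non-negative and sum to $1$. Moreover $K=\sum\phi g$. Here and below, sums are over the later steps with $H>0$.

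*Entropy.* Let $\Phi=\sum_uc_uh_u\ln h_u$. Then $\Phi\le0$, and Jensen's inequality gives $\Phi\ge-\ln\sum_uc_u\ge-\ln(3\alpha N)$.

Move the mass of one step continuously. When the two current values are $a>b$, the quantity $\Phi$ falls at rate $\ln(a/b)\ge(a-b)/a\ge g/(2H)$ per unit of mass. Therefore

$$\sum\frac{\phi g^2}{H}\le2\ln(3\alpha N).\tag{2}$$

*Load.* Let $\Psi=\sum_uc_uh_u\ell_u$, which lies in $[0,L]$. Later injections cannot lower it. In a step, raising the two loads adds $\phi(h_u+h_v)\ge\phi H$ to $\Psi$. Moving the mass then subtracts at most $L\phi g$. Therefore

$$\sum\phi H\le L(1+K).\tag{3}$$

By the Cauchy–Schwarz inequality, (2) and (3) give $K^2\le2L(1+K)\ln(3\alpha N)$. This implies (1). □

## 7 The optimal edge radius is compatible with polylogarithmic volatility

We build one forest for each scale of cluster size, and then combine the forests so that their disruptions add rather than multiply.

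Let $\theta$ be uniform in $[0,1)$ and shared between runs. Let $N$ be the least number of the form $2^{i+\theta}$, with $i$ an integer, that is at least $|X|$. We assume $|X|\ge4$. Put $\lambda=\lceil48\ln N\rceil$, and let $J\ge0$ be the least integer with $\lambda2^{J+1}>N$.

Let $\mathcal N_0$ be the set of all nice clusters. For $j\ge1$, let $\mathcal N_j$ consist of those with at least $\lambda2^j$ taxa. Thus $\mathcal N_{J+1}$ is empty.

### 7.1 The forest at one scale

Fix $0\le j\le J$. Put $q=2^{-j}$ and $\alpha=24\lambda2^j$. Put $\kappa=1$ if $j=0$, and $\kappa=\lambda/2$ otherwise. The forest $F_j$ is built as follows, with fresh random numbers for each $j$.

1. Compute the neighbour flow $f$ with parameter $\alpha$. Form a sample $Y$ by including each taxon of $V$ independently with probability $q$.
2. Draw independent uniform numbers $U_{xy}\in(0,1)$ for the ordered pairs. The *list* of $x\in V$ consists of the $y\in Y$ with $U_{xy}\le5f(x,y)$, sorted by the order of the pairs $xy$.
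3. A *core* is a set $A\subseteq Y$, with $\kappa\le|A|\le4\lambda$, that forms an initial segment of the list of each of its members. Cores are nested or disjoint.
4. A taxon $x$ *fits* a core $A$ if $A$ forms an initial segment of the list of $x$, and $yx\prec yz$ whenever $y\in A$ and $z\notin A$ is on the list of $y$. Let $A(x)$ be the smallest core that $x$ fits, if there is one.
5. For each core $A$, build a rooted tree $t(A)$ on $\{x:A(x)\subseteq A\}$ from a sequence of items. Call the first member of a core in the base order its *leader*. The first items are the non-empty trees $t(A')$ for the maximal cores $A'\subsetneq A$, in the base order of their leaders. They are followed by the taxa $x$ with $A(x)=A$, sorted by the pairs $bx$, where $b$ is the leader of $A$. Join the first item to the second, the result to the third, and so on.
6. The forest $F_j$ consists of the non-empty trees $t(A)$ for the maximal cores $A$, and a single leaf for each taxon that fits no core. The leaf sets of its trees are its *parts*.

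Call the scale *good* if the following conditions hold.

- **(G1)** Every $D\in\mathcal N_j$ has $|D\cap Y|\ge\kappa$. If also $D\notin\mathcal N_{j+1}$, then $|D\cap Y|\le4\lambda$.
- **(G2)** For every nice $D$ and $x\in D$, the list of $x$ has at least $\min\{|D\cap Y|,4\lambda+1\}$ members of $D$.
- **(G3)** No taxon is on more than $20\alpha L$ lists.

**Lemma 6.** *For any fixed order $\prec$, the scale is good with probability $1-O(N^{-4})$.*

*Proof.* Condition (G1) is automatic for $j=0$. For $j\ge1$, the mean of $|D\cap Y|$ is at least $\lambda$, and is below $2\lambda$ if $D\notin\mathcal N_{j+1}$.

By Lemma 4, (G2) is automatic when $|D|\le\alpha$. Otherwise the number of listed members of $D$ has mean at least $q\alpha/3=8\lambda$.

For (G3), Lemma 3 shows that the number of $x$ with $U_{xy}\le5f(x,y)$ has mean at most $10\alpha L$.

Each count is a sum of independent indicators. So each of these $O(N^2)$ requirements fails with probability at most $e^{-\lambda/8}\le N^{-6}$. □

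**Lemma 7.** *Suppose that the scale is good and $D\in\mathcal N_j$. Then either $D$ is a cluster of a tree of $F_j$, or $D$ belongs to $\mathcal N_{j+1}$ and is a union of parts of $F_j$.*

*Proof.* Let $B=D\cap Y$ and $m=\min\{|B|,4\lambda+1\}$. Since $D$ is nice, (G2) shows that the first $m$ entries on the list of any $x\in D$ lie in $B$. We first claim:

$(*)$ If a core $A$ meets $D$ and does not contain $B$, then $A\subsetneq B$, and only members of $D$ fit $A$.

To see this, take $y\in A\cap D$. The set $A$ is an initial segment of the list of $y$, has at most $4\lambda$ members, and does not contain $B$. Hence $|A|<m$. So $A\subsetneq B$, and the next entry $z$ on this list is in $D$. If $x$ fits $A$, then $yx\prec yz$, and niceness gives $x\in D$.

Suppose that $|B|\le4\lambda$. Then $B$ is a core by (G1). Every $x\in D$ fits $B$, because listed taxa outside $B$ are outside $D$. So all of $D$ lies in $t(B)$. By $(*)$, the items $t(A')$ of $t(B)$ contain only members of $D$. Among the remaining items, the members of $D$ come first, because the leader of $B$ is in $D$. Thus $D$ is the union of an initial run of items, and so is a cluster.

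Suppose instead that $|B|>4\lambda$. Then $D\in\mathcal N_{j+1}$ by (G1), and no core contains $B$. Let $x\in D$. If $x$ fits no core, its part is $\{x\}$. Otherwise $A(x)$ meets $D$, so by $(*)$ the maximal core containing $A(x)$ lies in $B$. Applying $(*)$ to every core inside that maximal core shows that the part of $x$ lies in $D$. □

We now compare runs on $V$ and $V\cup\{o\}$ that have the same anchor, the same $N$ and the same random numbers. Primes refer to the second run.

**Lemma 8.** *There is a random set $W_j\subseteq V$ with $\mathbb E|W_j|=O(\log^6N)$ such that $F_j$ and $F'_j$ have the same restriction to $V\setminus W_j$.*

*Proof.* Call a taxon *changed* if it is $o$ or if its list differs between the runs. Let $W_j$ contain the changed taxa of $V$. Add to it every taxon of $V$ that, in either run, lies in a part whose maximal core contains a changed taxon.

Let $x\in V\setminus W_j$, and suppose that in one run its part has maximal core $M$. Neither $x$ nor any member of $M$ is changed. So the cores inside $M$ are the same in both runs, and $x$ fits the same ones. In particular $A(x)$ is the same. In the other run, the maximal core $M^*$ of the part of $x$ contains $M$. By the same argument $M^*$ is a core in both runs, so $M^*=M$.

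Thus $x$ either fits no core in both runs, or has the same chain of cores containing $A(x)$ in both. By steps 5 and 6, these chains and the two shared orders determine the forest restricted to $V\setminus W_j$.

To bound $|W_j|$, we first show that under (G3) every part has at most $160\alpha L$ taxa. For $j\ge1$, every member of a part lists at least $\lambda/2$ members of its maximal core. That core has at most $4\lambda$ members, each on at most $20\alpha L$ lists, which gives the bound. For $j=0$, we have $Y=V$ and each taxon lists itself first. So $A(x)=\{x\}$, and parts have at most $4\lambda$ taxa.

Now fix $\prec$, so that $f$ and $f'$ are fixed. The probability that $y$ is on the list of $x$ in exactly one run is at most $5q|f(x,y)-f'(x,y)|$. So the expected number of changed taxa in $V$ is at most $5q\Delta$.

This event is impossible for $y=x$, and for $y\ne x$ it is independent of whether $x$ is sampled. So the expected number of changed taxa in the sample, including $o$, is at most $q+5q^2\Delta$. Each of them is in at most one maximal core in each run. Failures of (G3) contribute $O(1)$ by Lemma 6. Hence

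$$\mathbb E|W_j|\le5q\Delta+320\alpha L\,(q+5q^2\Delta)+O(1).$$

Since $q\alpha=24\lambda$, and $\Delta=O(\alpha\log^3N)$ by Lemma 5, this is $O(\log^6N)$. □

### 7.2 Combining the scales

Let $T_{J+1}$ be the rooted tree obtained by joining the taxa of $V$ one at a time in the base order. For $j=J,J-1,\dots,0$, construct $T_j$ as follows.

1. Draw a fresh random order $\pi_j$ of the taxa. The first member of each part of $F_j$ is its *representative*.
2. Restrict $T_{j+1}$ to the representatives.
3. Replace each representative by the tree of its part.

If $T_0$ contains every nice cluster, use it. Otherwise use the single-linkage tree for $\prec$. The latter contains every nice cluster $D$: when the first pair $xz$ with $x\in D$ and $z\notin D$ is processed, $x$ is already connected to all of $D$. Finally, attach the anchor to the root. We call this algorithm *stable joining*.

**Theorem 2.** *Stable joining displays every supported split, and so has edge radius $1/2$. Its volatility is $O(\log^7n)$.*

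*Proof.* The rooted tree that is used contains every nice cluster, so the first claim follows from Lemma 2.

Compare the runs on $X$ and $X\cup\{o\}$. Their anchors differ with probability $1/(|X|+1)$. Their values of $N$ differ with probability $\log_2(1+1/|X|)\le2/|X|$. These events contribute at most $3$ to the expected distance, so condition on a common anchor and a common $N$.

Suppose that all scales are good. We show by downward induction that $T_j$ contains every $D\in\mathcal N_j$. This is vacuous for $j=J+1$. If $D$ is a cluster of a tree of $F_j$, it is a cluster of $T_j$. Otherwise, by Lemma 7 and induction, $D$ is a union of parts and a cluster of $T_{j+1}$. Its representatives then form a cluster in step 2, which expands to $D$ in step 3.

By Lemma 6, single linkage is therefore used with probability $O(N^{-3})$, and contributes $O(1)$. It remains to compare $T_0$ with $T'_0$.

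We construct sets $Z_j\subseteq V$ such that $T_j$ and $T'_j$ agree on $V\setminus Z_j$, starting with $Z_{J+1}=\emptyset$. Let $Z_j$ consist of

- the taxa of $W_j$,
- the taxa whose representative in $F_j$ lies in $W_j\cup Z_{j+1}$, and
- the taxa of $V$ whose representative in $F'_j$ lies in $W_j\cup\{o\}$.

Let $x\in V\setminus Z_j$. By Lemma 8, its parts in the two runs coincide outside $W_j\cup\{o\}$. Both of its representatives lie in this common set, so both equal its first member under $\pi_j$. This member is not in $Z_{j+1}$. Consequently the restrictions of $T_j$ and $T'_j$ to $V\setminus Z_j$ arise by substituting the same trees into the same tree of representatives. They are therefore equal.

Condition on the two forests, on $W_j$ and on $Z_{j+1}$, all of which are independent of $\pi_j$. A taxon in a part of size $s$ is its representative with probability $1/s$. So each taxon represents exactly one taxon in expectation. This gives

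$$\mathbb E|Z_j|\le\mathbb E|Z_{j+1}|+3\,\mathbb E|W_j|+1.$$

There are $O(\log N)$ scales and $N<2n$, so Lemma 8 yields $\mathbb E|Z_0|=O(\log^7n)$. □

Stable joining takes $O(n^2\log n)$ operations, counting an exponential or a random real as one operation. The pairs are sorted once, and each scale takes $O(n^2)$ operations. For the final check, a single-linkage cluster $D$ is nice exactly when the largest rank that one member gives to a member is $|D|$. These maxima can be computed bottom-up in $O(n^2)$ operations.

**Corollary 1.** *Let $X$ be any ingroup and $O$ any set of $k$ further taxa, with $n=|X\cup O|$. Under stable joining with shared random numbers, the trees on $X$ obtained with and without $O$ agree after deleting $O(k\log^7n)$ taxa in expectation. If the distances on $X$ are within $\varepsilon$ of $d_T$, then on the remaining taxa both trees display every split of $T$ whose edge is longer than $2\varepsilon$.*

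*Proof.* Add the taxa of $O$ one at a time as in Lemma 1, using the coupling of Theorem 2. The tree obtained without $O$ displays all the stated splits. □

The algorithm is not told $\varepsilon$, $k$, or which taxa form $O$. So the corollary applies equally to unidentified rogue taxa.

## 8 Deterministic and outgroup-independent algorithms have linear volatility

We use the unrooted form of the definition in [2], extended to randomized algorithms.

**Definition 7** (Outgroup independence). *An algorithm $\mathcal A$ is outgroup independent if for any two disjoint data sets $X$ and $O$ there is a number $c$ with the following property. Whenever all distances between $X$ and $O$ are at least $c$, the trees $\mathcal A(X\cup O)|X$ and $\mathcal A(X)$ have the same distribution.*

**Theorem 3.** *Let $\mathcal A$ have edge radius $\rho>0$.*

1. *If $\mathcal A$ is deterministic, then $v_{\mathcal A}(n)\ge\lfloor n/6\rfloor$.*
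2. *If $\mathcal A$ is outgroup independent, then $v_{\mathcal A}(n)\ge\frac15\lfloor(n-2)/4\rfloor$.*

*Proof.* Fix $M>\max\{1,1/\rho\}$. We use six *families*, named $*$ and $0,1,2,3,4$, with numbers read modulo $5$. Each taxon $x$ has a family and a pendant length $p(x)>0$. For $x\ne y$, define the metric

$$d(x,y)=p(x)+p(y)+\begin{cases}0&\text{if the families are equal,}\\2M-1&\text{if they are }i\text{ and }i+1\text{ for some }i,\\2M&\text{otherwise.}\end{cases}$$

We need three observations, which hold for all family sizes and pendant lengths.

(a) The metric is within $1$ of a tree distance in which each family hangs from a common centre by an edge of length $M$. So the output separates each family from the remaining taxa. Any four non-empty families therefore have a well-defined quartet topology. If two outputs differ on this topology, they can be made to agree only by deleting one of the four families entirely.

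(b) Let $Q_i$ be the topology that separates the families $i,i+1$ from $i+3,*$. If exactly these four families are present, $d$ is a tree distance. Its central edge has length $1/2$, the edges to $i$ and $i+1$ have length $M-1/2$, and those to $i+3$ and $*$ have length $M$. So the output displays $Q_i$.

(c) Every tree on the six families violates at least two of $Q_0,\dots,Q_4$. Indeed, root it at $*$. Its top split separates at least two of the five pairs $\{i,i+1\}$, and each separated pair violates the corresponding $Q_i$.

For the first claim, take $m=\lfloor n/6\rfloor$ taxa in each family. By (c), the output violates some $Q_i$. Begin with the four families of $Q_i$, and add the other taxa one at a time. By (b), some addition changes the topology of these four families. By (a), the distance at that addition is at least $m$.

For the second claim, first take one taxon from each family. By (c), some $Q_i$ is violated with probability at least $2/5$. On its own four taxa it is never violated. So one of the two intervening additions, say from $X$ to $X\cup\{o\}$, raises the probability of violation by at least $1/5$.

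Now enlarge each of the four families of $Q_i$ to $m=\lfloor(n-2)/4\rfloor$ taxa, adding each new taxon to both data sets. Choose its pendant length so large that Definition 7 applies to both. The distributions of the trees on the earlier taxa do not change, so the two probabilities of violating $Q_i$ still differ by at least $1/5$.

The final data sets differ only in $o$ and have at most $n$ taxa. Under any coupling, their outputs differ on the four families with probability at least $1/5$. By (a), the expected distance is at least $m/5$. □

The first claim applies to NJ, GreedyBME and FastME with deterministic tie-breaking. It also applies to any deterministic modification of them that retains a positive edge radius, such as one that first screens the data for rogue taxa.

## 9 Logarithmic volatility is unavoidable

Randomization spreads the large change of Theorem 3 over many additions. By nesting conflicts inside one another, we force it to do so at every scale.

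**Theorem 4.** *Every algorithm that displays all uniform splits has volatility at least $\frac1{12}\lfloor\log_4(n/2)\rfloor$.*

*Proof.* Let $h=\lfloor\log_4(n/2)\rfloor$. The taxa are the words of length $h+1$ over $\{1,2,3,4\}$ that begin with $1$ or $2$. Let $C_w$ be the set of taxa with prefix $w$.

Define $\gamma$ on unordered pairs of letters by $\gamma(12)=3$, $\gamma(23)=2$, $\gamma(34)=1$, and $\gamma=0$ otherwise. If the longest common prefix of $x\ne y$ has length $l$ and their next letters are $a,b$, put $s(x,y)=7l+\gamma(ab)$. Let $d(x,y)=M-s(x,y)$, where $M=2\max s$. This is a metric, and a quartet is resolved by its largest sum of $s$-values.

*The sets $C_w$ give uniform splits.* Let $w$ be non-empty, $x,x'\in C_w$ and $z,z'\notin C_w$. The value $s(x,z)$ does not depend on $x$ and is at most $7|w|-4$. Also $s(x,x')\ge7|w|$ and $s(z,z')\ge\min\{s(x,z),s(x,z')\}-3$. Hence $s(x,x')+s(z,z')>s(x,z)+s(x,z')$, and the split is supported.

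Next, every quartet is resolved. Take a longest prefix shared by at least two of its taxa. If exactly two share it, the preceding inequality applies. If three share it, they have distinct next letters, and $\gamma$ has a unique maximum on the three pairs of these letters. If four share it, the three sums of $\gamma$ are $4$, $2$ and $0$.

Finally, consider a quartet with exactly one taxon on one side of the split of $C_w$. Replacing that taxon by another on the same side changes all three sums equally. So the split is uniform, and it remains so on every subset of the taxa.

*A random sequence of additions.* Begin with $C_2$, and add $C_1$ by the following recursive rule. To add a set $C_w$ with more than one taxon, choose a rooted triple $ab|c$ uniformly from

$$12|3,\qquad23|4,\qquad34|1.$$

Add $C_{wa}$, $C_{wb}$ and $C_{wc}$, and then the fourth child of $w$. The steps that add the fourth child form the *period* of $w$.

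For each outcome of these choices, chain optimal couplings of consecutive outputs. At each step fix a smallest set whose deletion makes the two trees agree on the old taxa, and say that its members *move* at that step. There are $4^h$ steps, so the expected number of moves is at most $4^hv_{\mathcal A}(n)$.

*Each period forces a change with probability at least $1/3$.* At the start of the period of $w$, the taxa fall into four classes: $C_{wa}$, $C_{wb}$, $C_{wc}$ and the rest. Each class is one side of a uniform split.

We claim that $C_{wa}\cup C_{wb}$ is also one side of a uniform split. A quartet with one taxon in each class pairs the first two classes, by the choice of $\gamma$. A quartet with exactly two taxa in some class pairs those two. A quartet with exactly three taxa in some class is resolved independently of the fourth. These cases verify Definition 4. So the output at the start of the period displays $ab|c$ on the three children.

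At the end of the period, the output displays the splits of $C_w$ and its four children, and so induces a rooted tree on $\{1,2,3,4\}$. Its top split separates one of the pairs $12$, $23$, $34$, so it violates one of the three triples. The data set at this time depends only on the choices made at proper prefixes of $w$. Hence the triple chosen at $w$ is violated with probability at least $1/3$. In this event, call $w$ *broken*.

*Counting moves.* Let $w$ be broken, with $|C_w|=4^j$. Every quartet with one taxon from each of $C_{wa},C_{wb},C_{wc},C_2$ changes during the period of $w$. So all the taxa of at least one of these four sets move during that period. Spread a charge of $4^{j-1}$ evenly over one such move for each taxon in that set.

No move receives a total charge above $1$. For a taxon $x\in C_1$, each charge equals $1$. If $w$ and a longer prefix $w'$ both charge moves of $x$, then all of $C_{w'}$ is added before the period of $w$ begins, so they charge different moves. For a taxon in $C_2$, each charge equals $4^{j-1-h}$. A step lies in at most one period for each $j$, and these amounts sum to less than $1$.

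There are $4^{h-j}$ sets $C_w\subseteq C_1$ of size $4^j$. Therefore

$$4^hv_{\mathcal A}(n)\ge\sum_{j=1}^h4^{h-j}\cdot\frac{4^{j-1}}3=\frac{h\,4^h}{12}. \qquad □$$

**Corollary 2.** *The least volatility of an algorithm that displays all uniform splits is $\Theta(\log n)$. For algorithms that display all supported splits, it lies between $\Omega(\log n)$ and $O(\log^7n)$, and it is $\Theta(n)$ if the algorithm must be deterministic.*

*Proof.* Combine Theorems 1–4 with the trivial bound $v_{\mathcal A}(n)\le n$. □

## 10 Conclusions

Accuracy without a molecular clock does not require an algorithm to be at the mercy of its outgroup. Stable joining has the optimal edge radius, and on every data set an added taxon moves only polylogarithmically many others in expectation. No deterministic or outgroup-independent algorithm with positive edge radius has even sublinear volatility. As in [2], stability concerns the ingroup topology, and does not by itself imply that the root is correctly placed.

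The bound for stable joining is asymptotic and its constants are large, whereas the bound for random insertion is informative at ordinary sizes. We leave open the exact power of the logarithm for supported splits. We also do not know whether constant volatility is possible when the only requirement is correctness on exact tree distances.
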